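# A Phase Transition in the Persistent Entropy of Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A barcode whose persistence is concentrated on a few bars is commonly read as a sign of structure. We ask when noise alone produces such a barcode, and we find a sharp phase transition. Take $N$ independent points in $\mathbb R^d$, $d\ge2$, from a positive continuous density decaying like $|x|^{-d-\alpha}$. The normalized persistent entropy of their Vietoris–Rips barcode converges to $1$, $1/2$ or $0$ according as $\alpha$ lies above, at or below $d/(d-1)$. This holds in every homological degree and after any fixed truncation of short bars. We determine the entropy up to $o(1)$ above the critical point, its limit law below it, and an explicit scaling function joining the two phases. As $\alpha\to0$, one bar carries almost all the persistence with probability tending to one, even for an isotropic unimodal density.

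## 1 Introduction

Persistent entropy [6] is the Shannon entropy of the normalized lifetimes of a barcode. It is large when many bars have comparable lengths and small when a few dominate. A fall in entropy is therefore taken to indicate that the data have become organized.

Gutiérrez-del-Pozo, Rucco and Paluzo-Hidalgo [9] formalize this change as a *dispersion–condensation transition*. They prove that dispersed and condensed diagrams are separated by an explicit entropy gap, and they use condensation to decide when a cycle has emerged from sampling noise. Their theorem takes the two regimes as hypotheses. It leaves open a prior question: **can noise condense by itself, and if so, at what point?**

Existing limit theorems describe two parts of a noise barcode separately. Hiraoka, Shirai and Trinh [10] prove laws of large numbers for the diagrams of stationary point processes. Divol and Polonik [8] prove them for total persistence and related sums, for densities on a cube bounded away from zero and infinity. Their theorem implies that such noise is always dispersed, and it yields the analogue of our formula (7) for those densities. Loftus [12] gives a large-sample entropy formula for eigenvalue spacings on the line.

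For unbounded noise, Adler, Bobrowski and Weinberger [1] showed that outliers keep creating cycles, a phenomenon called crackle. Its lifetime sums, diagrams and Betti numbers are studied in [13, 14, 15]. These works delete a growing central ball and use filtration radii much smaller than that ball. Persistent entropy compares each bar with the whole barcode, so it requires the bulk, the extreme outliers and all the scales between them at once.

The aim of this work is to carry out that comparison. The critical exponent turns out to be $d/(d-1)$, which is familiar from moment conditions for the random travelling salesman problem [3, 16].

**Contributions of this work.** First, we prove a counting law for the bars of the full sample, in every homological degree, together with bounds that cover the extreme scales (Proposition 1 and Lemma 4).

Second, we obtain the phase diagram of persistent entropy (Theorem 1). Let $S$ be the number of bars and $\theta=1-1/d-1/\alpha$. For $\theta>0$, the entropy stays within a bounded distance of $\log S$. For $\theta<0$, it converges in distribution to a finite random variable, although $S$ diverges. When $\theta\log S\to\tau$, the normalized entropy converges to
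$$\Phi(\tau)=\frac1{1-e^{-\tau}}-\frac1\tau,\qquad \Phi(0)=\frac12 .$$

Third, we determine what condensation can certify. Sufficiently heavy tails produce a single dominant bar with probability close to one (Theorem 2 and Corollary 1). In the other direction, the untruncated barcode is dispersed for every law with an absolutely continuous part and a finite moment of order $d/(d-1)$ (Proposition 2).

## 2 Background

In this section we fix notation and state the two topological results that we quote. The dimension $d\ge2$, the homological degree $q\ge0$ and the coefficient field are fixed throughout.

### 2.1 Persistent Homology

For a finite set $X\subset\mathbb R^d$, the Vietoris–Rips complex $K_\rho(X)$ consists of the non-empty subsets of diameter at most $\rho$. Let $D(X)$ be its persistence diagram in degree $q$, with the infinite bar removed if $q=0$. We list the lifetimes as $\ell_1\ge\ell_2\ge\cdots$, padded with zeros.

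We write $\mathcal N(t;X)$ for the number of bars longer than $t$, and $\mathcal N_T(t;X)$ for the number of these that die by scale $T$. We call $(q+1)$-simplices *cells*. Distinct bars are killed by distinct cells, so there are at most $(\#X)^{q+2}$ bars.

**Remark 1 (Stability).** The bottleneck distance between $D(X)$ and $D(X')$ is at most twice the Hausdorff distance $d_H(X,X')$ [5]. Hence
$$|\ell_j(X)-\ell_j(X')|\le4\,d_H(X,X')\quad\text{for all }j. \tag{1}$$
The lifetimes therefore extend continuously to compact sets.

**Remark 2 (Smallest cycles).** A flag complex with non-zero reduced $H_q$ has at least $2q+2$ vertices. If it has exactly $2q+2$, it is the boundary of a cross-polytope [11]. Thus fewer than $2q+2$ points have no bar, and $2q+2$ points have at most one.

The vertex set $V$ of a regular $(2q+2)$-gon of diameter one has the bar $[\cos\frac{\pi}{2q+2},1)$. For $q=0$, it is a pair of points. By (1), there are $\varepsilon_0,t_0>0$ such that moving each vertex by less than $\varepsilon_0$ leaves a bar longer than $t_0$ and a diameter below $2$. We also take the closed $\varepsilon_0$-balls about the vertices to be disjoint.

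**Definition 1 (Polygon).** A *polygon* is a translate of such a perturbation of $V$. It is *isolated* in $X$ if it is the vertex set of a component of $K_2(X)$.

Each isolated polygon contributes a bar to $\mathcal N_2(t_0;X)$.

### 2.2 Persistent Entropy

**Definition 2 (Persistent entropy).** For a diagram with total persistence $L=\sum_j\ell_j\in(0,\infty)$, set
$$p_j=\frac{\ell_j}{L},\qquad M_k=\sum_{j\le k}p_j,\qquad \mathrm{PE}=-\sum_jp_j\log p_j .$$
If the number $S$ of bars satisfies $2\le S<\infty$, set $\mathrm{NPE}=\mathrm{PE}/\log S$. Both entropies are zero if $S\le1$. The truncation $D^{>\beta}$ keeps the bars longer than $\beta$.

If $\mathcal N(t)$ counts the bars longer than $t$, integrating bar by bar gives
$$L=\int_0^\infty\mathcal N(t)\,dt,\qquad \mathrm{PE}=\log L-1+\frac1L\int_0^\infty\log\frac1t\;\mathcal N(t)\,dt. \tag{2}$$

## 3 Counting the bars of a noise sample

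By (2), the entropy is determined by the counting function. In this section we find its asymptotics.

**Definition 3 (Noise with tail index $\alpha$).** Fix a continuous $w:\mathbb R^d\to(0,\infty)$ with $w(x)/|x|\to1$ as $|x|\to\infty$. For $\alpha>0$, let $f_\alpha=c_\alpha w^{-d-\alpha}$ be the associated probability density. Let $X_N$ consist of $N$ independent points with this density. Put
$$\alpha_c=\frac d{d-1},\qquad \frac1s=\frac1d+\frac1\alpha,\qquad \theta=1-\frac1s=\frac1{\alpha_c}-\frac1\alpha .$$

Every positive continuous density asymptotic to a positive multiple of $|x|^{-d-\alpha}$ has this form.

### 3.1 Deterministic estimates

The first lemma is a version of the interlacing of invariant factors [17]. Its counterpart for persistent Betti numbers is [10, Lemma 2.11].

**Lemma 1 (Adding cells).** *Let $K\subset K'$ be finite filtered complexes whose filter functions agree on $K$. Their numbers of finite degree-$q$ bars longer than $t$ differ by at most the number of cells in $K'\setminus K$.*

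*Proof.* Let $\mathcal R$ be the graded algebra spanned by monomials $\zeta^a$, $a\in[0,\infty)$, and let $\mathfrak m$ be the ideal spanned by those with $a>0$. Take the free graded module on the $q$-simplices of $K'$, and let $\mathcal M$ be its quotient by the boundaries of the cells of $K$. The usual matrix reduction writes $\mathcal M$ as a free module plus one shifted copy of $\mathcal R/(\zeta^{\ell})$ for each finite bar of $K$ of length $\ell$. Thus
$$\dim\bigl(\zeta^t\mathcal M/\mathfrak m\zeta^t\mathcal M\bigr)=\operatorname{rank}\mathcal M+\#\{j:\ell_j>t\}.$$

Adding a cell replaces $\mathcal M$ by $\mathcal M/\mathcal Rv$, with $v$ homogeneous. The kernel of the surjection $\zeta^t\mathcal M\to\zeta^t(\mathcal M/\mathcal Rv)$ is spanned by elements $\zeta^av$. Of any two such elements, one is an $\mathfrak m$-multiple of the other. The left side therefore drops by $0$ or $1$. Taking $t$ large shows the same for the rank, so the number of bars changes by at most one. Now add the cells one at a time. ∎

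Suppose the pairwise distances in $X$ are distinct, as they almost surely are in our samples. Call a cell of diameter $\rho$ *active* if the open ball of radius $\rho/8$ about the midpoint of its longest edge contains no point of $X$. The next lemma is the domination argument behind edge collapses [4].

**Lemma 2 (Deaths require an empty ball).** *The number of bars dying at $\rho$ is at most the number of active cells of diameter $\rho$.*

*Proof.* The number of deaths is at most $\dim H_{q+1}(K_\rho,K_{\rho-})$, hence at most the number of cells of diameter $\rho$. These cells share their longest edge $e$, so either all or none are active. The relative chain complex is the augmented chain complex of the link of $e$, shifted by two.

Every vertex of this link is within $\sqrt3\rho/2$ of the midpoint of $e$. A point within $\rho/8$ of the midpoint belongs to the link and is adjacent to all its other vertices, because $\sqrt3/2+1/8<1$. In that case the link is a cone, and the relative homology vanishes. ∎

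At the largest scales, almost all of the sample lies in a tiny core. We remove most of the core by deleting dominated vertices [2].

**Lemma 3 (Collapsing the core).** *Let $0<\delta\le r/2$, and suppose $I=\{x\in X:|x|\le\delta\}$ is non-empty. Suppose the points of $F=\{y\in X:|y|>r/2\}$ have norms differing pairwise by more than $2\delta$. Then:*

1. *for each $\rho\ge r$ there is $x_*\in I$ with $K_\rho(X)\simeq K_\rho((X\setminus I)\cup\{x_*\})$;*
2. *at most $(2\,\#(X\setminus I)+1)^{q+2}$ bars die after $r$.*

*Proof.* Fix $x_0\in I$, and for $y\in F$ let $x_y$ be a point of $I$ nearest to $y$. At scale $\rho\ge r$, every point of $I$ is within $\rho$ of every point outside $F$. A point $y\in F$ is adjacent to all of $I$ or to none of it, unless $\bigl||y|-\rho\bigr|\le\delta$. There is at most one such $y$. Take $x_*=x_y$ if it exists, and $x_*=x_0$ otherwise.

The closed neighbourhood of each point of $I$ is then contained in that of $x_*$. Deleting any of the other points of $I$ is therefore a homotopy equivalence, which proves the first claim.

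It also follows that the inclusion of $(X\setminus I)\cup\{x_0\}\cup\{x_y:y\in F\}$ in $X$ induces a homology isomorphism for all $\rho\ge r$. This proves the second claim. ∎

### 3.2 Probabilistic estimates

In the rest of this section, $\alpha$ may depend on $N$, provided it converges in $(0,\infty)$. Limiting quantities are evaluated at the limit of $\alpha$. The constants $c,C>0$ do not depend on $N$, and $\asymp$ denotes equality up to such constants.

Set $a_N=(c_\alpha N)^{1/\alpha}$ and $Y_N=X_N/a_N$. The intensity of $Y_N$ is
$$\lambda(y)=\bigl(w(a_Ny)/a_N\bigr)^{-d-\alpha}\asymp u(y)^{-d-\alpha},\qquad u(y)=|y|+1/a_N .$$
The *root* of a cell is the endpoint of larger norm of its longest edge. A cell with root $x$ is *local* if its diameter is at most $u(x)/2$.

**Lemma 4 (Bounds at all scales).** *(a) For a Borel set $E$, the expected number of local active cells of $Y_N$ with root in $E$ and diameter above $t$ is at most*
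$$C\int_E\lambda\,e^{-c\lambda t^d}\le C\min(N,t^{-s}).$$
*(b) For each $\eta\in(0,1)$ there are $r,\Gamma>0$ and events $\Omega_N$, of probability at least $1-\eta$ for large $N$, on which:*

- *every active cell of diameter at most $r$ is local;*
- *at most $\Gamma$ bars die after $r$;*
- *$\operatorname{diam}Y_N\le\Gamma$.*

*Proof.* (a) A local cell with root $x$ and diameter $\rho$ lies in the ball of radius $\rho$ about $x$, and so does its midpoint ball. There $\lambda\asymp\lambda(x)$. The other $N-q-2$ points avoid the midpoint ball with probability at most $e^{-c\lambda(x)\rho^d}$. The expectation is thus at most
$$C\int_E\lambda(x)\int_t^\infty\lambda(x)\rho^{d-1}\bigl(\lambda(x)\rho^d\bigr)^qe^{-c\lambda(x)\rho^d}\,d\rho\,dx,$$
which gives the first bound. The second follows from $\int\lambda=N$ and
$$\int_0^\infty u^{-1-\alpha}\exp(-cu^{-d-\alpha}t^d)\,du=Ct^{-s}.$$

(b) Suppose a non-local active cell has diameter in $(b/2,b]$. Then $1/a_N<2b$, and there is an empty ball of radius $b/16$ centred in $B(0,2b)$. It contains one of a bounded number of fixed balls of radius $b/32$, on which $u\le5b$. This has probability at most $C\exp(-cb^{-\alpha})$. The sum over $b=r,r/2,r/4,\dots$ is below $\eta/2$ for small $r$.

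Fix such an $r$. The expected number of pairs of points whose norms exceed $r/2$ and differ by at most $2\delta$ is $O(\delta)$. Fix $\delta\le r/2$ making it less than $\eta/4$. The expected number of points outside $B(0,\delta)$ is bounded, and $\mathbb P(\operatorname{diam}Y_N>\Gamma)\le C\Gamma^{-\alpha}$. Lemma 3 and Markov's inequality now give the claim for large $\Gamma$. ∎

From now on, $\eta$ and $\Omega_N$ are fixed. Since $\eta$ is arbitrary, convergence in $L^1$ on $\Omega_N$ implies convergence in probability. A bar longer than $t$ dies after $t$, so Lemmas 2 and 4 give
$$\mathbb E\bigl[\mathbf 1_{\Omega_N}\mathcal N(t;Y_N)\bigr]\le C_\eta\min(N,t^{-s})\,\mathbf 1_{\{t\le\Gamma\}}. \tag{3}$$

We also need a variant of the homogeneous law of large numbers of [8, 10].

**Lemma 5 (Homogeneous noise).** *Let $P_\gamma$ be a Poisson process of constant intensity $\gamma>0$. As $R\to\infty$, the variable $R^{-d}\mathcal N_T(t;P_\gamma\cap[0,R]^d)$ converges in $L^1$ to a constant $\psi(t,T,\gamma)$, which is continuous in $\gamma$. Moreover,*
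$$\psi(t,T,\gamma)\uparrow\gamma\,G(t\gamma^{1/d})\qquad(T\to\infty),$$
*where $G$ is non-increasing, $G(t_0)>0$ and $G(t)\le Ce^{-ct^d}$.*

*Proof.* Cut the cube into cubes of side $R_0$ and a remainder. By Lemma 1, replacing the count by the sum over the small cubes changes the normalized variable by $O(1/R_0+R_0/R)$ in $L^1$. The summands are independent and identically distributed. The variable is thus asymptotically within $O(1/R_0)$ of a constant. These constants form a Cauchy family as $R_0\to\infty$, which proves convergence.

Continuity follows from Lemma 1 applied to nested Poisson processes. Rescaling gives $\psi(t,T,\gamma)=\gamma\psi(t\gamma^{1/d},T\gamma^{1/d},1)$. Define $G(t)=\lim_T\psi(t,T,1)$.

Isolated polygons have positive intensity, so $G(t_0)>0$. An active cell of $P_1\cap[0,R]^d$ of diameter at most $T$ is active in $P_1$, unless it lies within $T$ of the boundary. Lemma 2 and the integral in Lemma 4(a), with $\lambda=1$, give the upper bound. ∎

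**Proposition 1 (Counting law).** *Fix $t>0$ and let $n=n(N)\to\infty$. Suppose either that $n=c_\alpha N$ and $g=w^{-d-\alpha}$, or that $n=o(N)$ and $g(z)=|z|^{-d-\alpha}$. Then*
$$\frac1n\,\mathcal N(tn^{-1/s};Y_N)\longrightarrow\int_{\mathbb R^d}g\;G(tg^{1/d})\qquad\text{in }L^1\text{ on }\Omega_N .$$
*In the second case, the limit is $\kappa t^{-s}$ for a constant $\kappa\in(0,\infty)$.*

*Proof.* Put $Z=n^{1/\alpha}Y_N$ and $\xi=n^{-1/d}$. The count to be estimated is $\mathcal N(t\xi;Z)$. The intensity of $Z$ is $ng_N$, where
$$g_N(z)=\bigl(w(Rz)/R\bigr)^{-d-\alpha},\qquad R=a_Nn^{-1/\alpha}.$$
Here $R=1$ in the first case and $R\to\infty$ in the second. In both cases, $g_N\to g$ locally uniformly away from $0$, and $g_N(z)\le C|z|^{-d-\alpha}$.

Fix $T>t$, an integer $m\ge2$ and $\varepsilon\in(0,1)$. Tile $A=[-m,m]^d\setminus[-1/m,1/m]^d$ by finitely many cubes $Q_i$. Let $\tilde g$ take on each cube the value of $g$ at its centre. Choose the cubes so small that $|g/\tilde g-1|\le\varepsilon/2$ on $A$.

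**Step 1: Late deaths.** By Lemmas 2 and 4, the expected number of bars dying after $T\xi$, on $\Omega_N$, is at most $CT^{-s}n+\Gamma$. Up to this error, we may replace $\mathcal N$ by $\mathcal N_{T\xi}$. In the remaining steps, all cells have diameter at most $T\xi$.

**Step 2: Cutting space.** The expected number of cells within distance $T\xi$ of the boundary of some $Q_i$ is $O(n\xi)=o(n)$. By Lemma 1, up to $o(n)$ in $L^1$, our count equals
$$\sum_i\mathcal N_{T\xi}(t\xi;Z\cap Q_i)+\mathcal N_{T\xi}(t\xi;Z\setminus A).$$
Away from these boundaries, an active cell of $Z\setminus A$ is active in $Z$. For large $N$, it is then local on $\Omega_N$. By Lemmas 2 and 4(a), the expectation of the last term on $\Omega_N$ is at most
$$o(n)+Cn\int_{A^c}g_Ne^{-cg_Nt^d}\le o(n)+Cn\,(t^{-d}m^{-d}+m^{-\alpha}).$$

**Step 3: Comparison with homogeneous noise.** Let $Z'$ consist of the first $N'$ points of the same independent sequence, where $N'$ is an independent Poisson variable of mean $N$. The sets $Z$ and $Z'$ are nested, and the expected number of cells of $Z\cap A$ is $O(n)$. By Lemma 1, replacing $Z$ by $Z'$ changes the sum over $i$, in $L^1$, by at most
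$$O(n)\;\mathbb E\left|\binom{N'}{q+2}\Big/\binom N{q+2}-1\right|=o(n).$$

For large $N$, couple $Z'\cap A$ with a Poisson process $Z''$ of intensity $n\tilde g$, so that both contain a common Poisson process of intensity $(1-\varepsilon)n\tilde g$. The expected cell counts of the three processes differ by $O(\varepsilon n)$. By Lemma 1, we may replace $Z'$ by $Z''$ at this cost. By Lemma 5, the resulting sum divided by $n$ converges in $L^1$ to $\int_A\psi(t,T,\tilde g)$.

**Step 4: Removing the cutoffs.** Letting $\varepsilon\to0$, we obtain
$$\limsup_N\mathbb E\left[\mathbf 1_{\Omega_N}\Bigl|\frac{\mathcal N(t\xi;Z)}n-\int_A\psi(t,T,g)\Bigr|\right]\le C\,(T^{-s}+t^{-d}m^{-d}+m^{-\alpha}),$$
with $C$ independent of $T$ and $m$. Let $m,T\to\infty$ and use monotone convergence. For $g=|z|^{-d-\alpha}$, the substitution $z=t^{d/(d+\alpha)}z'$ gives the form $\kappa t^{-s}$. The bounds on $G$ give $0<\kappa<\infty$. ∎

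## 4 Persistent entropy across the transition

Fix a truncation level $\beta\ge0$ and write $D_N=D(X_N)^{>\beta}$. The number of bars will diverge in every phase, so the bound on the diagram size assumed in [9] is unavailable. We retain the condition on the persistence mass.

**Definition 4 (Asymptotic dispersion and condensation).** A sequence of random diagrams is *dispersed* if $p_1\to0$ in probability. It is *condensed* if, for all $c,\delta\in(0,1)$, there is $k$ such that $\mathbb P(M_k>1-c)\ge1-\delta$ for all large $N$.

Let $\Pi_\alpha$ be a Poisson process of intensity $|y|^{-d-\alpha}$, together with the origin. It is almost surely compact. Set
$$n_N=\begin{cases}c_\alpha N,&\beta=0,\\ (a_N/\beta)^s,&\beta>0,\end{cases}\qquad\Lambda_N=\log n_N .$$
Up to a bounded term, $\Lambda_N$ is $\log N$ in the first case and $\frac d{d+\alpha}\log N$ in the second. We write $\mathrm{KL}(f\|f')=\int f\log(f/f')$.

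**Theorem 1 (Dispersion–condensation transition of noise).** *As $N\to\infty$, the difference $\log S-\Lambda_N$ is bounded in probability, and the following hold.*

*(i) **Dispersion.** Let $\alpha>\alpha_c$. There is a constant $h$, depending only on $d$, $q$ and the field, such that in probability*
$$\mathrm{PE}(D_N)-\log N\to h-\mathrm{KL}(f_{\alpha\theta}\,\|\,f_\alpha)\quad\text{if }\beta=0,$$
$$\mathrm{PE}(D_N)-\log S\to1-\frac1\theta-\log\theta\quad\text{if }\beta>0 .$$

*(ii) **Critical region.** If $\alpha=\alpha_N\to\alpha_c$ at any rate, then in probability*
$$\frac{\mathrm{PE}(D_N)}{\Lambda_N\,\Phi(\theta\Lambda_N)}\to1 .$$

*(iii) **Condensation.** Let $\alpha<\alpha_c$. The diagram of $\Pi_\alpha$ almost surely has finite total persistence and entropy $\mathcal E_\alpha\in(0,\infty)$. The weights of $D_N$ converge in distribution in $\ell^1$ to those of $\Pi_\alpha$, and $\mathrm{PE}(D_N)$ converges in distribution to $\mathcal E_\alpha$.*

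*In particular, for fixed $\alpha$, the sequence $D_N$ is condensed if $\alpha<\alpha_c$ and dispersed otherwise, and*
$$\mathrm{NPE}(D_N)\xrightarrow{\ \mathbb P\ }\begin{cases}1,&\alpha>\alpha_c,\\ 1/2,&\alpha=\alpha_c,\\ 0,&\alpha<\alpha_c.\end{cases}$$

*Proof.* **Step 1: The counting function.** Weights are invariant under dilation, so we work with $Y_N$. The truncated counting function is $\mathcal N(t)=\mathcal N(\max(t,\beta/a_N);Y_N)$. By (3),
$$\mathbb E[\mathbf 1_{\Omega_N}\mathcal N(t)]\le C_\eta\min(n_N,t^{-s})\,\mathbf 1_{\{t\le\Gamma\}}. \tag{4}$$
Proposition 1 gives, in $L^1$ on $\Omega_N$,
$$\frac{\mathcal N(tn_N^{-1/s})}{n_N}\to J(t):=\begin{cases}\int g\,G(tg^{1/d}),\quad g=w^{-d-\alpha},&\beta=0,\\ \kappa\max(t,1)^{-s},&\beta>0.\end{cases} \tag{5}$$
Since $J(1)>0$, (4) and (5) show that $\log S-\Lambda_N$ is bounded in probability.

Put $W(v)=e^{-v}\mathcal N(e^{-v/s})$. Then
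$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{M\le v\le\Lambda_N-M}\mathbb E\bigl[\mathbf 1_{\Omega_N}|W(v)-\kappa|\bigr]=0. \tag{6}$$
Indeed, a failure of (6) would give a subsequence contradicting Proposition 1 with $n=e^v\to\infty$ and $n=o(N)$.

**Step 2: The dispersed phase.** Here $s>1$, so $\min(1,t^{-s})$ is integrable against $1+|\log t|$. By (4) and dominated convergence, we may integrate (5). Formula (2) gives
$$\mathrm{PE}-\log n_N\to\log\int J-1+\frac{\int J(t)\log(1/t)\,dt}{\int J}.$$

If $\beta>0$, the two integrals are $\int J=\kappa/\theta$ and $\int J\log(1/t)=\kappa(1-(s-1)^{-2})$. Their ratio is $2-1/\theta$. Since $S/n_N\to\kappa$, the claim follows.

If $\beta=0$, put $G_0=\int G$ and $G_1=\int G(t)\log(1/t)\,dt$. Then
$$\int J=G_0\int g^{1-1/d},\qquad\int J\log\frac1t=\int g^{1-1/d}\Bigl(G_1+\frac{G_0}d\log g\Bigr).$$
We have $g^{1-1/d}=w^{-d-\alpha\theta}$, which normalizes to $f_{\alpha\theta}$. Consequently,
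$$\mathrm{KL}(f_{\alpha\theta}\|f_\alpha)=-\frac1d\int f_{\alpha\theta}\log g-\log\int g^{1-1/d}-\log c_\alpha .$$
With $h=\log G_0-1+G_1/G_0$, we obtain
$$\mathrm{PE}-\log N\to h-\mathrm{KL}(f_{\alpha\theta}\|f_\alpha). \tag{7}$$
In both cases, $L$ has order $n_N^\theta\to\infty$, while $\ell_1\le\Gamma$ on $\Omega_N$. Hence $p_1\to0$.

**Step 3: The critical region.** Now $\theta\to0$ and $s\to1$. Write $\Lambda=\Lambda_N$. The substitution $t=e^{-v/s}$ gives
$$L=\frac1s\int_{\mathbb R} e^{\theta v}W(v)\,dv,\qquad\int_0^\infty\log\frac1t\;\mathcal N(t)\,dt=\frac1{s^2}\int_{\mathbb R} ve^{\theta v}W(v)\,dv .$$
For $i=0,1$, let $I_i=\int_0^\Lambda v^ie^{\theta v}dv$. Restricting this integral to arbitrarily long fixed intervals at either end shows that
$$I_i\to\infty,\qquad I_i/(\Lambda^ie^{\theta\Lambda})\to\infty .$$

By (4), $\mathbb E[\mathbf 1_{\Omega_N}W(v)]\le C_\eta\min(1,e^{\Lambda-v})$, and this expectation vanishes for $v<-s\log\Gamma$. For fixed $M$, the region outside $[M,\Lambda-M]$ therefore contributes $O(1+\Lambda^ie^{\theta\Lambda})=o(I_i)$. With (6), this gives
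$$\frac1{I_i}\int_{\mathbb R} v^ie^{\theta v}W(v)\,dv\xrightarrow{\ \mathbb P\ }\kappa .$$

Let $\bar v=I_1/I_0$. Direct integration gives $\bar v=\Lambda\Phi(\theta\Lambda)$. By (2),
$$\mathrm{PE}=(1+o_{\mathbb P}(1))\,\bar v+\log I_0+O_{\mathbb P}(1).$$
Markov's inequality places at least half the mass of $I_0$ in $[0,2\bar v]$, so $I_0\le4\bar v\,e^{2|\theta|\bar v}$. Thus $\bar v\to\infty$ and $\log I_0=o(\bar v)$, which proves (ii). Again $L\to\infty$ in probability, so $p_1\to0$.

**Step 4: The condensed phase.** On $\{|y|>\delta\}$, the intensity $\lambda$ converges in $L^1$ to $|y|^{-d-\alpha}$. The restriction of $Y_N$ therefore converges in total variation to that of $\Pi_\alpha$. Also, $Y_N$ meets $B(0,\delta)$ with probability tending to one. Hence $Y_N\to\Pi_\alpha$ in distribution for the Hausdorff metric. By (1), any finite number of the lifetimes converge jointly. The truncation does not affect this, because $\beta/a_N\to0$.

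Here $s<1$. Choose $\sigma\in(s,1)$. By (4),
$$\mathbb E\Bigl[\mathbf 1_{\Omega_N}\sum_j\ell_j^\sigma\Bigr]\le C_\eta\int_0^\Gamma t^{\sigma-1-s}\,dt<\infty .$$
Since $j\ell_j^\sigma\le\sum_i\ell_i^\sigma$, the variable $\sup_jj^{1/\sigma}\ell_j$ is bounded in probability. By the Portmanteau theorem, it is almost surely finite for $\Pi_\alpha$. The tails of $\sum\ell_j$ and $\sum\ell_j|\log\ell_j|$ are therefore uniformly small in probability, and both series converge in distribution jointly with the lifetimes.

It remains to see that the limit diagram is not trivial. Given $j$, (6) provides a fixed $v$ such that $\mathcal N(e^{-v/s})\ge j$ with probability at least $1-2\eta$ for large $N$. Hence $\mathbb P(\ell_j(\Pi_\alpha)\ge e^{-v/s})\ge1-2\eta$. All limiting lifetimes are thus almost surely positive. Normalizing proves (iii), and tightness of the weights in $\ell^1$ gives condensation. ∎

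**Remark 3 (Mechanism of the transition).** The counting law says that, at intermediate ranks, the $j$-th lifetime is proportional to $j^{-1/d-1/\alpha}$. The transition occurs where this sequence becomes summable. At the critical point, every logarithmic range of ranks carries the same persistence, which explains the value $1/2$. Below it, finitely many extreme terms carry almost all the mass, as in the frozen phase of Derrida's random energy model [7].

**Remark 4 (Universality).** Neither $\alpha_c$ nor $\Phi$ depends on $q$, $w$ or $\beta$. The limit law in the condensed phase does not depend on $w$ or $\beta$. In particular, discarding bars below a fixed length does not remove the transition.

We next examine the two ends of the condensed phase.

**Theorem 2 (From the critical point to a single bar).** *In probability:*

*(a) $|\theta|\,\mathcal E_\alpha\to1$ as $\alpha\uparrow\alpha_c$;*

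*(b) $\mathcal E_\alpha\to0$ and $p_1(\Pi_\alpha)\to1$ as $\alpha\downarrow0$.*

*Proof.* For (a), let $\alpha_j\uparrow\alpha_c$. By Theorem 1(iii), we can choose increasing $N_j$ such that the laws of $\mathrm{PE}(D_{N_j})$ and $\mathcal E_{\alpha_j}$ are within Prokhorov distance $1/j$. We can also require $\theta\Lambda_{N_j}\to-\infty$. Now apply Theorem 1(ii), using $\Phi(\tau)\sim1/|\tau|$ as $\tau\to-\infty$.

For (b), call $\log|y|$ the *height* of $y$. The heights of $\Pi_\alpha\setminus\{0\}$ form a Poisson process of intensity $\omega e^{-\alpha v}dv$, where $\omega$ is the area of the unit sphere. Put $\nu=2q+1$ and $M=\log^2(1/\alpha)$, and define $v_0$ by
$$e^{-\nu\alpha v_0}=\alpha M .$$
For small $\alpha$, we have $v_0\ge1/\alpha\ge(\nu+1)M$. Split the non-zero points into *clusters* at every gap in height larger than $M$. A cluster is *high* if it contains a point of height at least $v_0$. The constants below do not depend on $\alpha$.

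**Step 1: The high clusters.** The following three statements hold with probability tending to one.

*(A) Every high cluster has at most $\nu$ points.* Otherwise, some point above $v_0$ has $\nu$ further points within height $\nu M$ below it. The expected number of such tuples is at most
$$CM^\nu\int_{v_0}^\infty e^{-(\nu+1)\alpha v}dv\le CM^{\nu+1}(\alpha M)^{1/\nu}\to0 .$$

*(B) For some high cluster $\mathcal C$, the set $\mathcal C\cup\{0\}$ has a bar.* Place one vertex of $V$ at the origin, and dilate the $\varepsilon_0$-balls about its other $\nu$ vertices by $e^v$. For $v\ge0$, all of them are occupied with probability at least $ce^{-\nu\alpha v}$. Take $v=v_0+jC_0$ for $j\ge1$, with $C_0$ a large constant. These events are independent, and their probabilities sum to at least $cM\to\infty$. When one occurs, the $\nu$ points form a whole high cluster by (A). Together with $0$, they form a dilated polygon.

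*(C) If a high cluster $\mathcal C$ has smallest norm $b$, then the distances of distinct pairs in $\mathcal C\cup\{0\}$ differ by more than $e^{-M/2}b$.* Suppose (A) holds and (C) fails. Some $y\ne0$ belongs to just one of the two pairs. Write them as $\{y,y'\}$ and $\{z,z'\}$, with $z\ne0$. Then
$$\bigl||y-y'|-|z-z'|\bigr|\le e^{-M/2}|y| .$$
Given $y',z,z'$, this condition cuts out volume at most $Ce^{-M/2}R^d$ from each shell $R\le|y|\le2R$. The height of $y$ is non-negative and within $\nu M$ of that of $z$. So $y$ lies in a set of intensity mass at most $CMe^{-M/2}$. The other non-zero points also have non-negative height, and that region has mass $\omega/\alpha$. The expected number of such tuples is at most $C\alpha^{-3}Me^{-M/2}\to0$.

**Step 2: Removing the outer clusters.** Assume (A)–(C). Let $\mathcal C$ be a high cluster, with smallest norm $b$, such that $\mathcal C\cup\{0\}$ has no bar. This forces $q\ge1$. Let $I$ be a finite set containing $0$ whose points have norm at most $e^{-M}b$. We claim that $D(\mathcal C\cup I)=D(I)$.

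For $\rho<b/2$, the complex is the disjoint union of $K_\rho(I)$ and $K_\rho(\mathcal C)$. The latter has no $H_q$, by (A) and Remark 2.

For $\rho\ge b/2$, the complex $K_\rho(I)$ is a simplex. By (C), Lemma 3 applies with $r=b/2$ and $\delta=e^{-M}b$. It gives $K_\rho(\mathcal C\cup I)\simeq K_\rho(\mathcal C\cup\{x_*\})$. Again by (C), replacing $x_*$ by $0$ preserves the order of the distances. This complex therefore occurs in the filtration of $\mathcal C\cup\{0\}$ and has no $H_q$. The inclusion of $I$ thus induces an isomorphism on $H_q$ at every scale, as claimed.

Now let $\mathcal C_*$ be the outermost high cluster for which $\mathcal C_*\cup\{0\}$ has a bar, and let $b\ge e^M$ be its smallest norm. By the claim and finite approximation using (1), deleting the clusters outside $\mathcal C_*$ does not change the lifetimes of $\Pi_\alpha$. What remains is within Hausdorff distance $e^{-M}b$ of $\mathcal C_*\cup\{0\}$.

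That set has exactly one bar, by Remark 2. Its length is $b$ if $q=0$ and a difference of two distances otherwise, so it exceeds $e^{-M/2}b$. By (1),
$$\ell_1(\Pi_\alpha)\ge(e^{-M/2}-4e^{-M})\,b\ge1,\qquad\ell_2(\Pi_\alpha)\le4e^{-M}b. \tag{8}$$

**Step 3: The remaining bars.** Deleting the non-zero points of norm at most $t/4$ changes each lifetime by at most $t$. Hence $\mathcal N(t;\Pi_\alpha)\le(1+U)^{q+2}$, where $U$ is Poisson with mean $(\omega/\alpha)(t/4)^{-\alpha}$. For $t\le1$ and $\alpha(q+2)\le1/4$, the expectation of this bound is at most $C\alpha^{-q-2}t^{-1/4}$. Integration gives
$$\mathbb E\sum_j\min(\ell_j,1)^{1/3}\le C\alpha^{-q-2}.$$
On the event (8),
$$\sum_{j\ge2}\Bigl(\frac{\ell_j}{\ell_1}\Bigr)^{1/2}\le\Bigl(\frac{\ell_2}{\ell_1}\Bigr)^{1/6}\sum_j\min(\ell_j,1)^{1/3}.$$
The right side tends to zero in probability, since $e^{-M/12}\alpha^{-q-2}\to0$. Thus $p_1\to1$. Finally, Jensen's inequality gives $\mathcal E_\alpha\le2\log\sum_jp_j^{1/2}\to0$. ∎

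Theorems 1(iii) and 2(b), with the Portmanteau theorem, give the following consequence.

**Corollary 1 (A dominant bar in pure noise).** *For all $c,\delta\in(0,1)$ there is $\alpha_0>0$ such that, for every $\alpha<\alpha_0$, every $w$ and every $\beta\ge0$,*
$$\mathbb P\bigl(M_1(D_N)>1-c\bigr)\ge1-\delta\qquad\text{for all large }N .$$

Without truncation, the exponent $\alpha_c$ is also a barrier outside the family of Definition 3.

**Proposition 2 (Lighter tails do not condense).** *Let $\mu$ be any probability measure on $\mathbb R^d$ with a non-zero absolutely continuous part and with $\mu(|x|>t)=o(t^{-\alpha_c})$. The untruncated diagrams of independent samples from $\mu$ are dispersed, and their entropy tends to infinity in probability.*

*Proof.* Let $f$ be the density of the absolutely continuous part. Let $U_N$ count the isolated polygons of the sample dilated by $N^{1/d}$. By Lebesgue differentiation, for almost every $x$, the measures $N\mu(x+N^{-1/d}\,\cdot)$ converge in total variation on bounded sets to $f(x)$ times Lebesgue measure. If $f(x)>0$, the probability that a sample point at $x$ belongs to an isolated polygon therefore has a positive limit. Fatou's lemma gives $\mathbb EU_N\ge cN$.

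Isolated polygons have diameter below $2$ and are more than $2$ apart. Moving one point thus changes $U_N$ by a bounded amount, and the Efron–Stein inequality gives $\operatorname{Var}U_N\le CN$. Hence $L\ge cN^{1-1/d}$ with probability tending to one.

By the tail assumption and a union bound, the diameter of the sample is $o_{\mathbb P}(N^{1-1/d})$. It bounds $\ell_1$, so $p_1\to0$ and $\mathrm{PE}\ge\log(1/p_1)\to\infty$. ∎

## 5 Examples

### 5.1 Student noise in the plane

Take $d=2$ and $w(x)=\sqrt{1+|x|^2}$. Then $c_\alpha=\alpha/2\pi$, and $f_\alpha$ is a rescaled Student density with $\alpha$ degrees of freedom. All its non-empty positive superlevel sets are discs or a point, so the density has no topological features to detect.

The critical value is $\alpha_c=2$, where the variance becomes infinite. Under $f_a$, the variable $\log(1+|x|^2)$ is exponential with mean $2/a$. For $\alpha>2$, formula (7) therefore becomes
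$$\mathrm{PE}=\log N+h+1-\frac1\theta-\log\theta+o_{\mathbb P}(1),\qquad\theta=\frac12-\frac1\alpha .$$
At $\alpha=2$, the untruncated entropy is asymptotic to $\frac12\log N$. For Cauchy noise, $\alpha=1$, it is bounded in probability.

### 5.2 A circle observed through noise

Add independent Cauchy noise, of any fixed positive amplitude, to uniform points on a circle in $\mathbb R^d$. The resulting density is positive, continuous and asymptotic to a multiple of $|x|^{-d-1}$. Since $1<\alpha_c$ in every dimension, its $H_1$ barcode is condensed. However, Theorem 1(iii) shows that the limit law of the weights is exactly the same when the circle is replaced by a point. In the large-sample limit, this condensation is due entirely to the noise.

## 6 Conclusions

Noise has a dispersion–condensation transition of its own. It occurs at tail index $d/(d-1)$ in every homological degree, its window has width of order $1/\log N$, and the normalized entropy crosses that window along the explicit curve $\Phi$.

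Concentration of the normalized weights is therefore evidence of structure only under an assumption on the tails. Proposition 2 supplies such an assumption for untruncated diagrams, and Theorem 1 shows that its exponent cannot be lowered. The filter clouds studied in [9] are normalized to the unit sphere, so the heavy-tail mechanism does not operate in those experiments.

Our results are asymptotic. Rates of convergence, and the fluctuations of the entropy at the critical point, remain to be determined.

## References

[1] R. J. Adler, O. Bobrowski and S. Weinberger. Crackle: the homology of noise. *Discrete Comput. Geom.* 52, 2014.

[2] J. A. Barmak and E. G. Minian. Strong homotopy types, nerves and collapses. *Discrete Comput. Geom.* 47, 2012.

[3] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55, 1959.

[4] J.-D. Boissonnat and S. Pritam. Edge collapse and persistence of flag complexes. *Symposium on Computational Geometry*, 2020.

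[5] F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173, 2014.

[6] H. Chintakunta, T. Gentimis, R. Gonzalez-Diaz, M.-J. Jimenez and H. Krim. An entropy-based persistence barcode. *Pattern Recognition* 48, 2015.

[7] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[8] V. Divol and W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.* 3, 2019.

[9] M. Gutiérrez-del-Pozo, M. Rucco and E. Paluzo-Hidalgo. Persistent entropy as a detector of phase transitions. arXiv:2602.09058, 2026.

[10] Y. Hiraoka, T. Shirai and K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.* 28, 2018. arXiv:1612.08371.

[11] M. Kahle. Topology of random clique complexes. *Discrete Math.* 309, 2009.

[12] M. Loftus. Persistence diagrams of random matrices via Morse theory: universality and a new spectral diagnostic. arXiv:2603.27903, 2026.

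[13] T. Owada. Limit theorems for the sum of persistence barcodes. arXiv:1604.04058, 2016.

[14] T. Owada and O. Bobrowski. Convergence of persistence diagrams for topological crackle. *Bernoulli* 26, 2020.

[15] T. Owada and Z. Wei. Functional strong law of large numbers for Betti numbers in the tail. arXiv:2103.05799, 2021.

[16] W. T. Rhee. On the stochastic Euclidean travelling salesperson problem for distributions with unbounded support. *Math. Oper. Res.* 18, 1993.

[17] R. C. Thompson. Interlacing inequalities for invariant factors. *Linear Algebra Appl.* 24, 1979.
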